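\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\BR}{\mathrm{BR}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Proof for Thompson Sampling\\ with User-Defined Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who use the same mobile health application often want different things
from it. \citet{mandyam} proposed a Thompson sampling algorithm that learns $M$
linear outcome models from a whole cohort and optimizes a separate
$L$-Lipschitz reward for each person. Using confidence sets, they bounded its
Bayesian regret after $N$ samples in dimension $d$ by
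$O(Ld\sqrt{N\log(NM)\log(N/d)})$. We give a self-contained proof that takes the
expectation of a one-line deterministic inequality and sums it over the rounds.
The proof has no confidence set, tail bound, union bound or failure event. It
also improves the bound to $O(Ld\sqrt{N\log(N/d)})$, whatever the number of
outcomes.
\end{abstract}

\paragraph*{Data and Code Availability}
This paper uses no data or code.

\section{Introduction}
\label{sec:intro}
A reminder that helps one person exercise may only annoy another, and a step
target that suits one may be out of reach for the next. An adaptive health
intervention should therefore pursue each person's own goals. Each person
supplies little data, however, so the effects of interventions must be learned
from the cohort as a whole.

\citet{mandyam} meet both needs by separating outcomes from rewards. Outcomes,
such as step count, follow a linear model common to all users. Rewards are known
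functions of the outcomes that vary across users and over time. Their main
theorem says that Thompson sampling (TS) keeps its usual regret rate under this
personalization, up to the Lipschitz constant of the rewards.

Their proof constructs an upper confidence bound (UCB) on the reward. It shows
that the UCB is valid for all rounds and outcomes with high probability, and
treats the failure event separately. None of this is needed. The expected regret
of a round is controlled by the difference between the sampled and the true
parameter. Completing a square bounds its effect by two terms, one whose mean is
$O(d)$ and one that telescopes.

This paper makes three contributions.
\begin{enumerate}
\item We prove the theorem of \citet{mandyam} in three short steps, without
invoking any result from the bandit literature (Appendix~\ref{app:regret}).
\item The proof removes the factor $\sqrt{\log(NM)}$ from the bound and gives an
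explicit constant (Theorem~\ref{thm:main}).
\item The original algorithm has a Gaussian prior, but the original proof
assumes bounded parameters. Theorem~\ref{thm:main} treats the Gaussian prior.
One additional recursion treats every bounded prior, again with no tail bound
(Theorem~\ref{thm:bounded}).
\end{enumerate}

\section{Related Work}
\label{sec:related}
The only earlier proof of the theorem that we know is the original one. It
adapts Theorem~36.4 of \citet{lattimore}, which uses the UCB decomposition of
\citet{russo}. It imports two results: the self-normalized martingale inequality
of \citet{abbasi11} and the elliptical potential lemma. \citet{paria} analyze TS
for monotone Lipschitz functions of several Gaussian processes, with a bound
that grows linearly in the number of outcomes.

For a single linear reward, \citet{kalkanli} and \citet{hamidi} avoid confidence
sets. They combine a potential lemma with a decoupling inequality for dependent
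random vectors, which they apply to the bilinear expression for the regret.
\citet{zhu} obtain a sharper dependence on the scale of a Gaussian prior. They
begin with the same identity as we do, and continue with a good event, a
chi-squared tail bound, a union bound and a generalized potential lemma.

The closest arguments are those of \citet{abbasi14} and \citet{takeno}, and the
idea of using a second moment in place of a confidence radius is theirs.
\citet{abbasi14} study a lazy variant of posterior sampling for control. They
use a moment bound around a point estimate, followed by H\"older's inequality,
two applications of Cauchy--Schwarz, and a truncated potential lemma whose
truncation is then undone. \citet{takeno} study a single Gaussian process. They
center at the posterior mean and derive their moment bound from a tail bound
that is uniform over the actions, so their result depends on the number of
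actions. Neither paper states the theorem considered here.

Our ingredients are classical. Replacing the true optimal value by the sampled
one is the posterior sampling identity \citep{osband,russo}. The determinant
identity in Eq.~\ref{eq:key} and the recursion in Appendix~\ref{app:bounded} go
back to \citet{lai}; see also Lemma~11.11 of \citet{cesa}. Splitting a product
into two terms with a free parameter is familiar from, for example,
\citet{zhang}. Our contribution is to arrange these ingredients so that the
intermediate lemmas above are no longer required.

\section{Preliminaries}
\label{sec:prelim}
There are $P$ users and $T$ time steps. User $i$ at time $t$ is served in round
$n=P(t-1)+i$, so there are $N=PT$ rounds. At the start of round $n$ the learner
sees a context $s_n$, weights $w_{n,1},\dots,w_{n,K}\ge0$ that sum to one, and
utilities $U_{n,k}(y,\phi)$ that are $L$-Lipschitz in $y\in\R$. It picks an
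action $a_n\in[A]$ and observes $M$ outcomes,
\begin{equation}
y_{n,m}=\phi_n^\top\theta_m+\varepsilon_{n,m},
\qquad \phi_n=\phi(s_n,a_n)\in\R^d .
\end{equation}
The feature map is known and satisfies $\|\phi(s,a)\|_2\le Q$. The parameters
$\theta_m\sim\cN(0,\lambda^{-1}I)$ and the noise variables
$\varepsilon_{n,m}\sim\cN(0,1)$ are all independent. Utility $k$ concerns
outcome $m_k$, and the reward of action $a$ under
$\theta=(\theta_1,\dots,\theta_M)$ is
\begin{equation}
r_n(\theta,a)=\sum_{k=1}^K w_{n,k}\,
U_{n,k}\big(\phi(s_n,a)^\top\theta_{m_k},\,\phi(s_n,a)\big).
\label{eq:reward}
\end{equation}

In \citet{mandyam}, the contexts are independent draws, and the weights and
utilities are inputs to the algorithm. Theorem~\ref{thm:main} also allows all
three to depend on past observations and independent randomness. Let $\cH_n$
consist of everything observed before round $n$, together with the context,
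weights and utilities of round $n$. We write $\E_n=\E[\,\cdot\mid\cH_n]$ and
$\|x\|_B^2=x^\top Bx$.

Nonnegative weights and unit noise variance are implicit in the original proof
and in the original posterior update, respectively. Two further points need
comment. First, Eq.~\ref{eq:reward} evaluates the utilities at the mean
outcomes. The original definition includes the noise, but the original proof
drops it when it equates the prediction error with
$\phi_n^\top(\hat\theta_m-\theta_m)$. It has to be dropped, because the claim is
otherwise false (Appendix~\ref{app:noise}). Second, the original proof assumes
\begin{equation}
\|\theta_m\|_2\le S
\quad\text{and}\quad
|\phi(s,a)^\top\theta_m|\le1
\qquad\text{for all } m,s,a,
\label{eq:bounded}
\end{equation}
which the algorithm's Gaussian prior does not satisfy. One can keep the Gaussian
prior and discard Eq.~\ref{eq:bounded}, or keep Eq.~\ref{eq:bounded} and sample
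from the posterior of a bounded prior. We prove the bound in both cases.

\section{Methods}
\label{sec:methods}
We recall the algorithm and then state our bounds.

\paragraph{Algorithm}
Define
\[
\Sigma_n=\lambda I+\sum_{j\le n}\phi_j\phi_j^\top,
\qquad
\mu_{n,m}=\Sigma_n^{-1}\sum_{j\le n}y_{j,m}\phi_j .
\]
\begin{center}
\fbox{\parbox{0.9\linewidth}{
\textbf{Algorithm 1} \citep{mandyam}. In each round $n=1,\dots,N$:
\begin{enumerate}
\item Draw $\tilde\theta_{n,m}\sim\cN(\mu_{n-1,m},\Sigma_{n-1}^{-1})$,
independently for $m\in[M]$.
\item Play $a_n\in\argmax_a r_n(\tilde\theta_n,a)$ and observe
$y_{n,1},\dots,y_{n,M}$.
\end{enumerate}}}
\end{center}
Contexts, goals and actions depend on $\theta$ only through earlier
observations. By Bayes' rule, the density of $\theta$ given $\cH_n$ is therefore
proportional to
\[
\prod_m\exp\Big(-\tfrac\lambda2\|\theta_m\|_2^2
-\tfrac12\sum_{j<n}(y_{j,m}-\phi_j^\top\theta_m)^2\Big)
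\;\propto\;
\prod_m\exp\Big(-\tfrac12\|\theta_m-\mu_{n-1,m}\|_{\Sigma_{n-1}}^2\Big).
\]
So Algorithm~1 samples from the posterior: given $\cH_n$, the parameters
$\tilde\theta_n$ and $\theta$ are independent and identically distributed.

\paragraph{Theoretical results}
The Bayesian regret, and the logarithmic term in our bounds, are
\[
\BR(N)=\E\sum_{n=1}^N\Big(\max_a r_n(\theta,a)-r_n(\theta,a_n)\Big),
\qquad
D=d\log\Big(1+\frac{NQ^2}{\lambda d}\Big).
\]

\begin{theorem}
\label{thm:main}
For every $N\ge1$, Algorithm~1 satisfies
\[
\BR(N)\le L\sqrt{2(1+Q^2/\lambda)\,dND}.
\]
\end{theorem}

Appendix~\ref{app:regret} contains the proof. To compare rates, treat $Q$,
$\lambda$ and $S$ as positive constants, as the original paper does, and take
$N\ge2d$ so that $\log(N/d)$ is bounded away from zero. Then
$D=O(d\log(N/d))$, and
\[
\BR(N)=O\Big(Ld\sqrt{N\log(N/d)}\Big).
\]
This is the bound of \citet{mandyam} without its factor $\sqrt{\log(NM)}$.

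The Gaussian prior is used only to compute one second moment. Bounding that
moment in another way gives the version for bounded priors.

\begin{theorem}
\label{thm:bounded}
Let $\theta$ have any prior that satisfies Eq.~\ref{eq:bounded}, and let the
weights be given in advance. Run Algorithm~1 with $\tilde\theta_n$ drawn from
the posterior of $\theta$ given $\cH_n$. Then, for every $N\ge1$ and
$\lambda>0$,
\[
\BR(N)\le L\sqrt{2(\lambda S^2+D+2)\,ND}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:bounded}. The bound is
$O(Ld\sqrt N\log(N/d))$, which again implies the original rate because
$N/d\le NM$. For $N\ge2$ it is also smaller than the explicit bound
$2L(1+\beta\sqrt{2ND})$ that ends the original proof, where
$\beta=\sqrt\lambda S+\sqrt{2\log(NM)+D}$.

\section{Discussion}
\label{sec:discussion}
The obstacle in analyzing TS is that the chosen feature vector depends on the
error in the sampled parameter. Confidence sets and decoupling inequalities are
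two ways to handle that dependence. Here it is handled by Eq.~\ref{eq:key},
which holds for every error vector and bounds its effect by a sum of two terms.
After that, linearity of expectation takes care of the rounds, the users and the
weights. The outcomes are averaged and never need to be controlled
simultaneously, which is why $M$ disappears.

Compared with the original proof, we remove the UCB, the self-normalized
inequality with its mixture martingale, the union bound and the failure event.
The second-moment arguments of \citet{abbasi14} and \citet{takeno} are closer to
ours, and the saving over them is smaller. It has three sources. We compare the
sample directly with the truth, so the proof of Theorem~\ref{thm:main} needs no
centering estimate and no tail bound. We use the design matrix \emph{after} the
update, so the potential needs no truncation. Finally, our bound for one round
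is additive, so no Cauchy--Schwarz step over the rounds is needed. We keep the
telescoping log-determinant that underlies the elliptical potential lemma, and
prove it in place.

Like the original theorem, our results assume a correct prior and an update
after every user. The factor $\sqrt{1+Q^2/\lambda}$ in Theorem~\ref{thm:main} is
also wasteful for very diffuse priors. For linear rewards, \citet{zhu} show by a
longer argument that the scale of the prior contributes only an additive term,
up to logarithmic factors.

\appendix

\section{Bayesian Regret Proof}
\label{app:regret}

\begin{restated}
Let $\kappa=1+Q^2/\lambda$. For every $N\ge1$, Algorithm~1 satisfies
$\BR(N)\le L\sqrt{2\kappa dND}$.
\end{restated}

\begin{proof}
\emph{Step 1: a deterministic inequality.}
Let $\ell_n=\log(\det\Sigma_n/\det\Sigma_{n-1})$. For every $x\in\R^d$,
\begin{equation}
2|\phi_n^\top x|-\|x\|_{\Sigma_n}^2
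\;\le\;\phi_n^\top\Sigma_n^{-1}\phi_n
\;=\;1-\frac{\det\Sigma_{n-1}}{\det\Sigma_n}
\;\le\;\ell_n .
\label{eq:key}
\end{equation}
The first inequality is the expansion of
$\|x\pm\Sigma_n^{-1}\phi_n\|_{\Sigma_n}^2\ge0$. The equality follows from
$\Sigma_{n-1}=\Sigma_n(I-\Sigma_n^{-1}\phi_n\phi_n^\top)$ and
$\det(I-uv^\top)=1-v^\top u$. The last inequality is $1-e^{-\ell}\le\ell$.

\medskip\noindent
\emph{Step 2: one round.}
Given $\cH_n$, the parameters $\theta$ and $\tilde\theta_n$ have the same law,
and $a_n$ is optimal for $\tilde\theta_n$. Hence
$\E_n\max_a r_n(\theta,a)=\E_n\,r_n(\tilde\theta_n,a_n)$. Put
$\Delta_{n,m}=\tilde\theta_{n,m}-\theta_m$ and fix $\eta>0$. The Lipschitz
property, followed by Eq.~\ref{eq:key} with $x=\eta\Delta_{n,m_k}$, gives
\begin{align}
\E_n\Big[\max_a r_n(\theta,a)-r_n(\theta,a_n)\Big]
&=\E_n\big[r_n(\tilde\theta_n,a_n)-r_n(\theta,a_n)\big]\notag\\
&\le L\sum_k w_{n,k}\,\E_n|\phi_n^\top\Delta_{n,m_k}|\notag\\
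&\le\frac{L\eta}{2}\sum_k w_{n,k}\,\E_n\|\Delta_{n,m_k}\|_{\Sigma_n}^2
+\frac{L}{2\eta}\,\E_n\ell_n .
\label{eq:round}
\end{align}

\medskip\noindent
\emph{Step 3: the sum.}
We have $\Sigma_n\preceq\kappa\Sigma_{n-1}$, because
$\phi_n\phi_n^\top\preceq Q^2I$ and $\lambda I\preceq\Sigma_{n-1}$. Given
$\cH_n$, the matrix $\Sigma_{n-1}$ is fixed and
$\Delta_{n,m}\sim\cN(0,2\Sigma_{n-1}^{-1})$. Thus
$\E_n\|\Delta_{n,m}\|_{\Sigma_n}^2
\le\kappa\,\E_n\|\Delta_{n,m}\|_{\Sigma_{n-1}}^2=2\kappa d$.
The terms $\ell_n$ telescope, and the AM--GM inequality for the eigenvalues of
$\Sigma_N$ gives
\begin{equation}
\sum_{n=1}^N\ell_n=\log\frac{\det\Sigma_N}{\lambda^d}
\le d\log\frac{\tr\Sigma_N}{\lambda d}\le D .
\label{eq:telescope}
\end{equation}
Taking expectations in Eq.~\ref{eq:round} and summing over $n$ yields
$\BR(N)\le L\eta\kappa dN+LD/(2\eta)$. Choose $\eta=\sqrt{D/(2\kappa dN)}$.
\end{proof}

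\section{Bounded Priors}
\label{app:bounded}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Eqs.~\ref{eq:key}, \ref{eq:round} and \ref{eq:telescope} do not use the form of
the prior, so we only need to bound $\E\|\Delta_{n,m}\|_{\Sigma_n}^2$. Fix $m$
and let
\[
z_n=\Sigma_n(\mu_{n,m}-\theta_m)
=-\lambda\theta_m+\sum_{j\le n}\varepsilon_{j,m}\phi_j .
\]
The noise $\varepsilon_{n,m}$ has mean zero and variance one, and it is
independent of $(z_{n-1},\phi_n,\Sigma_n)$. Expanding the square, and then using
$\Sigma_n^{-1}\preceq\Sigma_{n-1}^{-1}$ and Eq.~\ref{eq:key}, we get
\[
\E\|z_n\|_{\Sigma_n^{-1}}^2
=\E\|z_{n-1}\|_{\Sigma_n^{-1}}^2+\E\,\phi_n^\top\Sigma_n^{-1}\phi_n
\le\E\|z_{n-1}\|_{\Sigma_{n-1}^{-1}}^2+\E\,\ell_n .
\]
The recursion starts from $\|z_0\|_{\Sigma_0^{-1}}^2\le\lambda S^2$, and each
$\ell_n$ is nonnegative. By Eq.~\ref{eq:telescope},
\[
\E\|\theta_m-\mu_{n,m}\|_{\Sigma_n}^2=\E\|z_n\|_{\Sigma_n^{-1}}^2
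\le\lambda S^2+D\qquad(0\le n\le N).
\]
Independent copies $X,X'$ of a random vector satisfy
$\E\|X-X'\|^2=2\E\|X\|^2-2\|\E X\|^2\le2\E\|X\|^2$ in any Euclidean norm. Apply
this, given $\cH_n$, to $\theta_m-\mu_{n-1,m}$ and
$\tilde\theta_{n,m}-\mu_{n-1,m}$ in the norm $\|\cdot\|_{\Sigma_{n-1}}$. Both
$\theta$ and $\tilde\theta_n$ satisfy Eq.~\ref{eq:bounded} almost surely, so
$|\phi_n^\top\Delta_{n,m}|\le2$. Therefore
\[
\E\|\Delta_{n,m}\|_{\Sigma_n}^2
=\E\|\Delta_{n,m}\|_{\Sigma_{n-1}}^2+\E(\phi_n^\top\Delta_{n,m})^2
\le 2(\lambda S^2+D)+4=:v .
\]
The weights are deterministic, so taking expectations in Eq.~\ref{eq:round} and
summing gives $\BR(N)\le\frac L2(\eta vN+D/\eta)$. Choose $\eta=\sqrt{D/(vN)}$.
\end{proof}

\section{Utilities of Noisy Outcomes}
\label{app:noise}
Suppose that regret is measured with the noise inside the utilities, while
Algorithm~1 is left unchanged. Then the regret can be linear in $N$. Take
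$d=M=K=1$ and two actions, with features $0$ and $1$. Use the $1$-Lipschitz
utility given by $U(y,0)=|y|$ and $U(y,1)=1/2$. Whatever it samples, the
algorithm scores the two actions as $0$ and $1/2$, so it always plays the
second. The first action has noisy reward $|\varepsilon|$, whose mean is
$\sqrt{2/\pi}$. Under any prior, the regret is then at least
$(\sqrt{2/\pi}-1/2)N>N/4$.

To optimize the utility of the noisy outcome, one should give the algorithm the
averaged utilities $\bar U_{n,k}(y,\phi)=\E_\varepsilon
U_{n,k}(y+\varepsilon,\phi)$. These are again $L$-Lipschitz, and with them
Eq.~\ref{eq:reward} is exactly the expected noisy reward of action $a$.
Theorems~\ref{thm:main} and~\ref{thm:bounded} then bound the expected loss in
noisy reward relative to a learner who knows $\theta$.

\end{document}
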